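\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\mmse}{\mathsf{mmse}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{dfn}{Definition}

\begin{document}

\title{Short proofs for optimal precoding in linear vector Gaussian
channels with finite-variance inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Payar\'o--Palomar characterization of the precoder that maximizes
the mutual information of a real linear vector Gaussian channel is
given a short, self-contained proof, valid for every zero-mean input
with identity covariance. The left singular vectors are obtained from
one plane rotation. For fixed right singular vectors, the necessary
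and sufficient condition on the singular values is obtained from one
scalar differential equation. Two boundary cases of the original
statements are corrected. Finally, the NP-hardness of maximizing the
minimum distance over an explicitly listed set of vectors is derived
from 3-SAT in a single step.
\end{abstract}

\section{Introduction}

When the input of a Gaussian channel may be chosen freely under a
power budget, transmitter design reduces to waterfilling over the
channel eigenmodes \cite{telatar}. When the input law is prescribed,
as it is with a fixed constellation, the designer is left with a
linear precoder. The link between mutual information and minimum mean
square error (MMSE) \cite{gsv,pv} led to the optimal power allocation
for parallel channels with independent inputs \cite{ltv} and to
necessary conditions for general precoders \cite{prv}.

In \cite{pp}, Payar\'o and Palomar determined two of the three factors
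in the singular value decomposition (SVD) of an optimal precoder.
Their main result has two parts. The left singular vectors may be
taken to be the leading channel eigenvectors \cite[Prop.~1]{pp}, and,
once the right singular vectors are fixed, an MMSE condition
characterizes the singular values \cite[Prop.~2]{pp}. As evidence that
the third factor is hard to find, they proved that a minimum distance
problem is NP-hard \cite[Cor.~2]{pp}.

Each of these proofs imports its key step. The first uses
\cite[Lemma~12]{pcl}, whose usual proof rests on a trace inequality
from majorization theory \cite[Ch.~9]{mo}. The second uses the
gradient formula of \cite{pv} and the concavity theorem
\cite[Thm.~5]{hess}, which is derived from Jacobians of matrix-valued
functions by means of Kronecker products and duplication matrices. The
third passes through two intermediate programs to a hardness theorem
of \cite{luo}.

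Concavity is the most laborious of these steps, and it has been
revisited several times \cite{lamarca,xzd,rpd}. One route to the
derivatives conditions on the output and then calculates at zero
signal-to-noise ratio (SNR); see \cite{nguyen}. The most compact proof
that we know, \cite[Lemma~2.3]{cmx}, treats bounded inputs. It
expresses the Hessian through four independent samples of the
posterior, refers to earlier work for that calculation, and regroups
the terms into a square.

This paper proves the three results of \cite{pp} without any of these
imports. Its contributions are:
\begin{enumerate}
\item A proof for the left singular vectors in which one rotation
yields both orthogonality and ordering. It needs no trace inequality
and no separate cases for the dimensions or for repeated eigenvalues.
The rotation is that of the Jacobi--Hestenes method \cite{hestenes},
and extremal arguments of this kind are classical.

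\item A proof for the singular values in which the gradient and the
Hessian are both read off one scalar equation, with no matrix
Jacobians, posterior samples or low SNR expansion. For a single SNR
parameter, such calculations are familiar from heat flow \cite{ledoux}
and stochastic localization \cite{eldan}. We give each eigenmode its
own time variable.

\item A direct reduction from 3-SAT to the minimum distance problem,
which also covers difference sets of explicitly listed constellations.
The idea of forcing $\pm1$ entries with a tight norm budget comes from
\cite{sdl,luo}.
\end{enumerate}

The first two results are proved in the generality of \cite{pp},
except where the printed statements are false: one degenerate case
must be excluded, and one strict inequality must be made weak.
Remarks~\ref{rem:zero} and~\ref{rem:strict} give the counterexamples.

\emph{Notation:} All quantities are real, $\|\cdot\|$ is the Euclidean
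norm, and logarithms are natural.

\section{Signal model}\label{sec:model}

The receiver observes
\begin{equation}
Y=HPS+Z,
\end{equation}
with channel $H\in\R^{n\times p}$, precoder $P\in\R^{p\times m}$ and
standard Gaussian noise $Z$ independent of $S$. The law of the input
$S$ is arbitrary subject to $\E S=0$ and $\E SS^\T=\mathrm{I}_m$, so
that $P$ spends the power $\Tr(PP^\T)$.

Fix any orthonormal eigenbasis $u_1,\dots,u_p$ of $R=H^\T H$, with
eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$, and let
$k=\min\{p,m\}$. We call a precoder \emph{aligned} if it has an SVD of
the form
\begin{equation}\label{eq:aligned}
P=\sum_{i=1}^k\sigma_iu_iv_i^\T ,
\end{equation}
where $\sigma_i\ge0$ and $v_1,\dots,v_k\in\R^m$ are orthonormal. The
$\sigma_i$ need not be ordered.

Write $W_P=P^\T RP$. Given $Y=y$, the likelihood of $s$ is
proportional to $\exp(s^\T P^\T H^\T y-\frac12s^\T W_Ps)$. Hence
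$P^\T H^\T Y$ is a sufficient statistic. Its law given $S=s$ is
$\mathcal N(W_Ps,W_P)$, so $I(S;Y)$ is a function of $W_P$.

\section{Problem statement and optimal left singular vectors}

Following \cite{pp}, we begin with a general performance measure $f$
and, for a budget $\rho>0$, the program
\begin{equation}\label{eq:perf}
\max_P\ f(W_P)\qquad\text{s.t.}\quad\Tr(PP^\T)=\rho .
\end{equation}

\begin{dfn}[\cite{pp}]
The measure $f$ is \emph{reasonable} if $f(\alpha W_P)>f(W_P)$
whenever $\alpha>1$ and $W_P\ne0$.
\end{dfn}

No continuity is required of $f$. The next lemma shows that alignment
never costs power.

\begin{lem}\label{lem:align}
For every $P$ there is an aligned $\widetilde P$ with
$W_{\widetilde P}=W_P$ and
$\Tr(\widetilde P\widetilde P^\T)\le\Tr(PP^\T)$.
\end{lem}

\begin{IEEEproof}
Let $r$ be the rank of $R$. Consider all tuples
$a_1,\dots,a_r\in\R^m$ such that
\begin{equation}\label{eq:tuples}
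\sum_{i=1}^r a_ia_i^\T=W_P,\qquad
\sum_{i=1}^r\frac{\|a_i\|^2}{\lambda_i}\le\Tr(PP^\T).
\end{equation}
They form a compact set, which contains the tuple
$a_i=\sqrt{\lambda_i}\,P^\T u_i$. Choose one that minimizes
$\sum_i i\|a_i\|^2$.

For $i<j$, replace $(a_i,a_j)$ by
\[
(a_i\cos\theta+a_j\sin\theta,\ -a_i\sin\theta+a_j\cos\theta).
\]
This preserves $a_ia_i^\T+a_ja_j^\T$ and its trace
$\|a_i\|^2+\|a_j\|^2$. If it raised $\|a_i\|^2$ by $\delta>0$, the
second sum in \eqref{eq:tuples} would change by
$\delta(1/\lambda_i-1/\lambda_j)\le0$ and the minimized sum by
$\delta(i-j)<0$, which is impossible. Thus
$\|a_i\cos\theta+a_j\sin\theta\|^2$ is largest at $\theta=0$. Its
derivative there gives $a_i^\T a_j=0$, and $\theta=\pi/2$ gives
$\|a_j\|\le\|a_i\|$.

The nonzero $a_i$ are therefore orthogonal and come first, and there
are at most $\min\{r,m\}\le k$ of them. Normalizing them and
completing to an orthonormal family $v_1,\dots,v_k$ shows that
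$\widetilde P=\sum_{i\le r}\lambda_i^{-1/2}u_ia_i^\T$ is aligned. The
two sums in \eqref{eq:tuples} are $W_{\widetilde P}$ and the power of
$\widetilde P$.
\end{IEEEproof}

\begin{prp}\label{prp:left}
Let $f$ be reasonable and let $P$ solve \eqref{eq:perf}. If $HP\ne0$
or $\lambda_k=0$, then \eqref{eq:perf} has an aligned solution. That
is, the left singular vectors can be chosen to be the eigenvectors
$u_1,\dots,u_k$ of the $k$ largest eigenvalues of $R$.
\end{prp}

\begin{IEEEproof}
If $HP\ne0$, take $\widetilde P$ from Lemma~\ref{lem:align}. It has
the same performance as $P$, and $W_{\widetilde P}\ne0$. Its power
equals $\rho$, since otherwise scaling it up would beat $P$. If $HP=0$
and $\lambda_k=0$, take $\sqrt\rho\,u_kv^\T$ for any unit vector $v$.
\end{IEEEproof}

\begin{rem}\label{rem:zero}
The proviso is absent from \cite[Prop.~1]{pp}, but it excludes only
cases in which the conclusion fails. If $\lambda_k>0$, every feasible
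aligned precoder has $HP\ne0$, so none is optimal when all solutions
have $HP=0$. This occurs for $R=\operatorname{diag}(1,0)$, $m=\rho=1$,
$f(0)=2$ and $f(w)=w$ for $w>0$. It never occurs for the mutual
information, as we check below.
\end{rem}

\section{Optimal singular values}

We now specialize to the mutual information and fix $v_1,\dots,v_k$ in
\eqref{eq:aligned}. Put $X_i=v_i^\T S$ and $t_i=\lambda_i\sigma_i^2$,
so that $W_P=\sum_it_iv_iv_i^\T$. In the coordinates $v_i$, the
sufficient statistic of Section~\ref{sec:model} becomes the vector
$Y'$ with entries
\begin{equation}\label{eq:parallel}
Y'_i=t_iX_i+\sqrt{t_i}\,N_i,\qquad i=1,\dots,k,
\end{equation}
where $N$ is standard Gaussian and independent of $X$. Define
\[
I(t)=I(X;Y'),\qquad
\mmse_i(t)=\E\big(X_i-\E\{X_i\mid Y'\}\big)^2 .
\]
By sufficiency, $I(t)=I(S;Y)$, and $\mmse_i(t)$ is also the MMSE of
$X_i$ given $Y$. With $q_i=\sigma_i^2$, the power allocation program
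is
\begin{equation}\label{eq:alloc}
\max_{q\ge0}\ I(\lambda_1q_1,\dots,\lambda_kq_k)
\qquad\text{s.t.}\quad\sum\nolimits_iq_i=\rho .
\end{equation}

The following lemma supplies both the gradient formula and the
concavity.

\begin{lem}\label{lem:concave}
In \eqref{eq:parallel}, let $X$ be any random vector with
$\E\|X\|^2<\infty$. Then $I$ is concave and continuously
differentiable on $[0,\infty)^k$, with one-sided derivatives at the
boundary, and $\partial_{t_j}I=\frac12\mmse_j$.
\end{lem}

\begin{IEEEproof}
\emph{Bounded inputs.} Let
\[
\phi(t,y)=\log\E\exp\sum\nolimits_i
\big(y_iX_i-\tfrac12t_iX_i^2\big).
\]
Subscripts on $\phi$, and on $g$ below, denote derivatives in $y$. The
exponential is the density of $Y'$ given $X$ with respect to the
noise-only law $\mathcal N(0,\operatorname{diag}t)$. By Bayes' rule,
$(\phi_i)$ and $\Phi=(\phi_{ij})$ are the mean and covariance of $X$
given $Y'=y$, and
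\begin{equation}\label{eq:bayes}
I(t)=\tfrac12\sum\nolimits_it_i\E X_i^2-\E\phi,\qquad
\mmse_i(t)=\E\phi_{ii}.
\end{equation}
Here and below, functions under $\E$ are evaluated at $(t,Y')$. Every
derivative of $\phi$ of positive order is a cumulant of bounded
variables, hence bounded. So the functions in \eqref{eq:bayes} are
continuous on $[0,\infty)^k$, and on $(0,\infty)^k$ we may
differentiate under $\E$.

For $g=\phi$ or $g=\phi_{ii}$, this gives
\begin{align}
\partial_{t_j}\E g
&=\E\Big\{\partial_{t_j}g+
\Big(X_j+\frac{N_j}{2\sqrt{t_j}}\Big)g_j\Big\}=\E L_jg,
\label{eq:rule}\\
L_jg&:=\partial_{t_j}g+\phi_jg_j+\tfrac12g_{jj}.\nonumber
\end{align}
In the last step we replaced $X_j$ by its conditional mean $\phi_j$
and used Gaussian integration by parts,
$\E N_jg_j=\sqrt{t_j}\,\E g_{jj}$.

By its definition, $e^\phi$ satisfies
$\partial_{t_j}e^\phi=-\frac12\partial_{y_j}^2e^\phi$, that is,
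\begin{equation}\label{eq:heat}
\partial_{t_j}\phi+\tfrac12\phi_j^2+\tfrac12\phi_{jj}=0 .
\end{equation}
This equation and its second derivative in $y_i$ read
\[
L_j\phi=\tfrac12\phi_j^2,\qquad L_j\phi_{ii}=-\phi_{ij}^2 .
\]
Hence, by \eqref{eq:bayes} and \eqref{eq:rule},
\begin{align*}
\partial_{t_j}I&=\tfrac12\E\{X_j^2-\phi_j^2\}=\tfrac12\mmse_j,\\
\partial_{t_j}\partial_{t_i}I&=-\tfrac12\E\phi_{ij}^2 .
\end{align*}
For $C=\operatorname{diag}(c_1,\dots,c_k)$ we have
$\sum_{i,j}c_ic_j\phi_{ij}^2=\Tr\big((\Phi^{1/2}C\Phi^{1/2})^2\big)\ge0$,
so $I$ is concave. Concavity and the gradient formula extend to the
boundary by continuity.

\emph{General inputs.} We use a standard truncation (compare
\cite{wv}). For large $\tau$, let $A=\{\|X\|\le\tau\}$,
$\beta=\Pr(A)$ and $\epsilon=\E\{\|X\|^21_{A^c}\}$. A superscript
$\tau$ refers to the input conditioned on $A$. With $h$ the binary
entropy,
\begin{align}
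0&\le\mmse_i(t)-\beta\,\mmse_i^\tau(t)\le4\epsilon,\label{eq:tr1}\\
0&\le I(t)-\beta I^\tau(t)\le h(\beta)+\tfrac12\epsilon\max_it_i .
\label{eq:tr2}
\end{align}
For \eqref{eq:tr1}, the event $A$ contributes at least
$\beta\,\mmse_i^\tau$ to the mean square error of any estimator. The
estimator $\phi_i^\tau$ attains this amount and, being bounded by
$\tau$, errs by at most $2\|X\|$ on $A^c$. For \eqref{eq:tr2}, the
chain rule gives
\[
I(t)=I(1_A;Y')+\beta I^\tau(t)+(1-\beta)I(X;Y'\mid A^c).
\]
Here $I(1_A;Y')\le h(\beta)$, and $I(X;Y'\mid A^c)$ is at most the
mean divergence of the channel law from the noise-only law, which is
$\frac12\sum_it_i\E\{X_i^2\mid A^c\}$.

As $\tau\to\infty$, we have $\beta\to1$ and $\epsilon\to0$. The
concave functions $\beta I^\tau$ and their continuous gradients thus
converge, uniformly on bounded sets, to $I$ and
$(\frac12\mmse_i)_{i\le k}$. The lemma follows.
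\end{IEEEproof}

The lemma also shows that Proposition~\ref{prp:left} applies to every
maximizer of the mutual information. Any $W_P\ne0$ can be written as
$\sum_{i\le k}t_iv_iv_i^\T$ with $t\ne0$. Each $\mmse_i$ is positive,
because $X_i$ has unit variance and the posterior has a positive
density with respect to the prior. Hence $I(\alpha t)$ is strictly
increasing in $\alpha\ge0$. The mutual information is therefore
reasonable, and a maximizer has $HP\ne0$ unless $H=0$, in which case
$\lambda_k=0$.

\begin{prp}\label{prp:values}
Fix orthonormal $v_1,\dots,v_k$. A feasible $q$ solves
\eqref{eq:alloc} if and only if there is an $\eta$ such that, with
$t_i=\lambda_iq_i$,
\begin{equation}\label{eq:kkt}
\begin{split}
q_i=0&\quad\Rightarrow\quad\lambda_i\mmse_i(t)\le2\eta,\\
q_i>0&\quad\Rightarrow\quad\lambda_i\mmse_i(t)=2\eta .
\end{split}
\end{equation}
\end{prp}

\begin{IEEEproof}
By Lemma~\ref{lem:concave}, the objective is concave and continuously
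differentiable, with partial derivatives
$\gamma_i=\frac12\lambda_i\mmse_i(t)$ at $q$. So $q$ is optimal if and
only if $\sum_i\gamma_i(q_i'-q_i)\le0$ for all feasible $q'$. This
holds exactly when $q$ is supported on the indices where $\gamma_i$
takes its largest value $\eta$.
\end{IEEEproof}

\begin{rem}\label{rem:strict}
In \cite[Prop.~2]{pp} the first line of \eqref{eq:kkt} is printed with
a strict inequality. That version is sufficient but not necessary. For
Gaussian $S$ we have $\mmse_i=1/(1+t_i)$. With $p=m=2$,
$\lambda=(1,\frac12)$ and $\rho=1$, the allocation $q=(1,0)$ makes
both products $\lambda_i\mmse_i$ equal to $\frac12$. It is thus
optimal, with equality on the unused mode.
\end{rem}

\section{Minimum distance in the high SNR regime}

For a finite constellation at high SNR, the design criterion studied
in \cite{pp} is the squared minimum distance,
\begin{equation}\label{eq:dist}
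d^\star=\max_P\ \min_{e\in\mathcal E}\|HPe\|^2
\qquad\text{s.t.}\quad\Tr(PP^\T)=\rho .
\end{equation}
This is the program {\tt MaxMinDist}. Its hardness is proved in
\cite{pp} for an unconstrained finite set $\mathcal E\subset\R^m$, and
a proof for difference sets is announced there. For both we need only
the NP-completeness of 3-SAT, the problem of deciding whether a
conjunction of clauses with three literals each is satisfiable
\cite{gj}.

\begin{prp}\label{prp:hard}
Fix $p\ge1$, and let $H=(1,0,\dots,0)\in\R^{1\times p}$ and $\rho=m$.
Deciding whether $d^\star\ge1$ is NP-hard when $\mathcal E$ is a
listed set of $O(m^3)$ integer vectors. It is also NP-hard when
$\mathcal E$ is the set of nonzero differences of a listed
constellation of $O(m^3)$ integer points.
\end{prp}

\begin{IEEEproof}
Take a 3-SAT formula in the variables $x_1,\dots,x_{m-1}$ with no
repeated clause, and let $b_0,\dots,b_{m-1}$ be the standard basis of
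$\R^m$. Let $\mathcal E$ consist of these basis vectors and, for each
clause on $x_i,x_j,x_l$, the vector
\[
w=3b_0\pm b_i\pm b_j\pm b_l ,
\]
with a minus sign for each negated variable.

If $z^\T$ is the first row of $P$, then $\|z\|^2\le m$ and the
objective is $\min_{e\in\mathcal E}(z^\T e)^2$. To reach the value $1$
on the basis vectors, $z$ must lie in $\{\pm1\}^m$, and every such $z$
is the first row of a feasible $P$. Changing the overall sign, assume
$z_0=1$, and read $z_i=1$ as ``$x_i$ is true''. Then $z^\T w$ is twice
the number of true literals in the clause. Hence $d^\star\ge1$ if and
only if the formula is satisfiable.

For the second claim, list this $\mathcal E$ as $e_1,\dots,e_M$ and
take the constellation
\[
\mathcal S=\{\,8jb_0,\ 8jb_0+e_j\ :\ 1\le j\le M\,\}.
\]
Its nonzero differences include every $e_j$, so $d^\star\ge1$ still
implies satisfiability. Conversely, a satisfying $z$ has
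$z^\T e_j\in\{-1,1,2,4,6\}$ for all $j$. It therefore maps the points
of $\mathcal S$ to distinct integers, and $d^\star\ge1$.
\end{IEEEproof}

\begin{rem}
The program \eqref{eq:dist} does not involve the input probabilities,
and $\mathcal S$ is neither normalized nor a product constellation. As
in \cite{pp}, no hardness is claimed for the maximization of the
mutual information itself.
\end{rem}

\section{Conclusion}

We have reproved the structure of the optimal precoder from first
principles, with the corrections in Remarks~\ref{rem:zero}
and~\ref{rem:strict}. The left singular vectors follow from rotating
two vectors. For fixed right singular vectors, the singular values
follow from \eqref{eq:heat} and its second derivative. The hardness of
the minimum distance problem follows from assigning one vector to each
clause of a formula.

\end{document}
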